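# Minimax model checks in inverse regression on the real line and the suboptimality of polynomial scan statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a lack of fit can be detected in the inverse regression model of Bissantz, Dette and Proksch, where a convolution is observed on an expanding equidistant grid. Their assumptions bound weighted $L_1$-norms of the Fourier transform of the signal (of order $\alpha$) and of the blurred signal (of order $\gamma>0$). For Gaussian errors, a degree of ill-posedness $\beta<\alpha$ and $\alpha+\beta\ge1$, we determine the minimax separation rate up to logarithmic factors and the optimal growth exponent of the design window. We also find the best exponents attainable by their $L_2$-statistic and by maxima of up to $n^{c\log n}$ standardized polynomials of degree up to $c\log n/\log\log n$, as $c\downarrow0$. The three exponents differ for all such parameters. The detectable alternatives which the polynomial statistics miss are built from random generalized arithmetic progressions.

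*Keywords:* Inverse problems, Goodness-of-fit tests, Minimax separation rates, Low-degree polynomials, Uncertainty principle.

## 1 Introduction

Suppose that we observe

$$Y_i=K_\psi f(x_i)+\varepsilon_i,\qquad x_i=\frac{i}{na_n},\qquad i=-n,\dots,n, \tag{1}$$

where $g=K_\psi f=f*\psi$ is the convolution of an unknown signal with a known function $\psi$, and the errors are independent and $\mathcal N(0,\sigma^2)$-distributed with known variance. The signal is not periodic, and the statistician chooses the window $[-1/a_n,1/a_n]$. Bissantz et al. (2009) proposed an $L_2$-test for hypotheses about $f$ and derived its limit distribution under conditions of the form

$$\int|\mathcal Ff(\omega)|\,|\omega|^\alpha d\omega<\infty,\qquad \int|K_\psi f(x)|\,|x|^\gamma dx<\infty, \tag{2}$$

where $\mathcal F$ is the Fourier transform. There, (2) serves to control two bias terms. Here we ask which deviations from the hypothesis can be detected under (2), which window should be used, and what kind of statistic is needed.

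Minimax testing is well understood for classes described by the sizes of the coefficients in one orthonormal basis (see Lepski and Spokoiny (1999), Baraud (2002), Ingster and Suslina (2003) and Jia and Polyanskiy (2025)). For inverse problems we refer to Butucea (2007), Laurent et al. (2012) and Ingster et al. (2012). The last paper is the closest to ours, since its results on $\ell_1$-bodies cover the periodic white noise analogue of the first condition in (2). For such bodies the optimal rates are attained by quadratic and thresholding statistics. Other standard procedures take the maximum of many standardized quadratic or linear statistics (see Horowitz and Spokoiny (2001) and Proksch et al. (2018)).

In contrast, (2) imposes $L_1$-constraints in frequency and in space simultaneously, and to our knowledge the resulting testing problem has not been studied. Under the assumptions of Section 2 we obtain three explicit exponents $\kappa_1<\kappa_2<\kappa_3$. Up to factors $n^{o(1)}$, the minimax rate is $n^{-1/\kappa_1}$, the best rate of a maximum of polynomially many standardized polynomials of bounded degree is $n^{-1/\kappa_2}$, and the best rate of the $L_2$-statistic is $n^{-1/\kappa_3}$. The second exponent is not improved by slowly growing degrees, nor by hard thresholding in any orthonormal basis. Gaps of this type are familiar from combinatorial testing problems (see, for example, Choi et al. (2026)). Here one arises for a convex class of functions of one variable, defined by two moment conditions.

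The reason is that a vector can be sparse in time and in frequency at once, as the Dirac combs of Donoho and Stark (1989) show (see Bandeira et al. (2018) for $\ell_1$-versions). We construct superpolynomially many such vectors with very small mutual inner products, and show that polynomial statistics cannot profit from both kinds of sparsity together. A related phenomenon for convex recovery methods was found by Oymak et al. (2015). The use of moments of inner products comes from the low-degree method (see Kunisky et al. (2019)), and pathwise Taylor expansions were used against polynomial tests by Diakonikolas et al. (2025). The analysis of the optimal test uses Maurey's sampling argument (see Pisier (1981), and Aldaleh et al. (2025) for a Fourier version).

Section 2 contains assumptions and notation. The main results are stated in Section 3 and extended to linear composite hypotheses in Section 4. Section 5 compares the rates, and all proofs are given in Section 6.

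## 2 Prerequisites. Alternatives, notation and assumptions

Let $\mathcal Ff(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$, and let $\|\cdot\|$ denote the norm of $L_2$ or $\ell_2$. We write $W=1/a_n$ for the half-width of the window and $\Delta=W/n$ for the spacing. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Assumption A:** The function $\psi$ is real and integrable, and for some $\beta>0$

$$c(1+|\omega|)^{-\beta}\le|\mathcal F\psi(\omega)|\le C(1+|\omega|)^{-\beta},\qquad\omega\in\mathbb R.$$

**Assumption B:** $\alpha>\beta$, $\gamma>0$ and $s:=\alpha+\beta\ge1$.

The conditions $\alpha>\beta$ and $\gamma>0$ are those of Bissantz et al. (2009). The additional condition $s\ge1$ controls the discretization error, and it holds automatically if $\beta\ge1/2$.

For fixed $L>0$ let $\mathcal B(L)$ be the set of continuous real $f\in L_2$ with

$$\int|\mathcal Ff(\omega)|(1+|\omega|)^\alpha d\omega\le L,\qquad\int|K_\psi f(x)|(1+|x|)^\gamma dx\le L.$$

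We test $H_0:f=f_0$ against $f-f_0\in\mathcal H(\rho)$, where

$$\mathcal H(\rho)=\{f\in\mathcal B(L):\|f\|\ge\rho\}.$$

After subtracting $K_\psi f_0$ and rescaling, we assume $f_0=0$ and $\sigma=1$. We write $Y^f$ for the data vector with signal $f$, the errors being the same for all $f$. A statistic *separates at distance $\rho_n$* if it tends in probability to $-\infty$ under $H_0$, and to $+\infty$ uniformly over $\mathcal H(\rho_n)$. Rejecting for positive values then gives a test whose two error probabilities tend to zero.

The rates are expressed through

$$w=\frac{2(s+1)}{\gamma(2\alpha+1)},\qquad b^*=\frac{2(\gamma+1)}{(2\gamma+1)\alpha-\beta},$$

$$m_{11}=\frac{2(2\gamma+1)(4s+3)}{(2\alpha+1)(4\gamma+1)},\quad m_{12}=\frac{2(2s+1)(4\gamma+3)}{(2\gamma+1)(4\alpha+1)-2\beta},\quad m_{13}=\frac{2s(2\gamma+1)}{(2\gamma+1)\alpha-\beta},$$

$$m_1=\max\{m_{11},m_{12},m_{13}\},\quad m_2=\frac{2(2s+1)(2\gamma+1)}{4\alpha\gamma+\alpha+\gamma-\beta},\quad m_3=2+\frac w2+\Big(2\beta+\frac12\Big)b^*.$$

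We put

$$\kappa_j=w+m_j,\qquad\rho_{n,j}=n^{-1/\kappa_j},\qquad j=1,2,3.$$

Lemma 6.1 shows that Assumption B implies $\kappa_1<\kappa_2<\kappa_3$.

Let $\phi$ be a real Meyer wavelet in the Schwartz class, so that $\mathcal F\phi$ vanishes outside $2\le|\omega|\le9$, and let $\phi_{B,j}(x)=B^{1/2}\phi(Bx-j)$. The orthonormal Meyer basis consists of the levels $B=1,2,4,\dots$ and the translates of the scaling function, which we treat as one further level with $B=1$. With $\theta_{B,j}=\langle g,\phi_{B,j}\rangle$, Assumption A and the wavelet description of Sobolev norms (Meyer (1992)) give

$$\|f\|^2\asymp\sum_{B,j}B^{2\beta}\theta_{B,j}^2. \tag{3}$$

We split each level into *blocks* $I=\{j:T\le1+|j|/B<2T\}$, $T=1,2,4,\dots$. For given $\rho\in(0,1)$ and any $B,T\ge1$ define

$$N=TB,\qquad k=\rho^{-2}B^{2\beta+1}T^{-2\gamma},\qquad l=\rho^{-2}TB^{-2\alpha},\qquad V=kl/N. \tag{4}$$

Note that $|I|\le4N$. The numbers $k$ and $l$ will bound the sparsity of an alternative in space and in frequency. A block is *admissible* if $k,l,V\ge1$. Its coefficient vector is denoted by $\theta_I$, and its empirical coefficients are

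$$X_I=\Big(\sqrt\Delta\sum_{|i|\le n}Y_i\,\phi_{B,j}(x_i)\Big)_{j\in I}.$$

## 3 Testing a simple hypothesis

For an admissible block let $\mathcal C_I$ be the set of vectors $(\cos(j\xi+\vartheta))_{j\in I}$ with $\xi,\vartheta\in[0,2\pi]$. Restricting $(\xi,\vartheta)$ to a grid of mesh $1/(16N\sqrt{kl})$ gives a subset $\mathcal C_I'$ which is $1/(4\sqrt{kl})$-dense in the maximum norm. Define

$$\mathcal U_I=\Big\{u\in\mathbb R^I:\ \|u\|=1,\ \|u\|_1\le\sqrt k,\ u\in\sqrt{l/(4N)}\,\operatorname{conv}\mathcal C_I\Big\}.$$

We use three sets of vectors of norm at most one:

- $\mathcal V_{I,1}$ consists of the coordinate vectors and their negatives;
- $\mathcal V_{I,2}=(4N)^{-1/2}\mathcal C_I'$;
- $\mathcal V_{I,4}$ is a maximal subset of $\mathcal U_I$ with mutual distances greater than $1/(2\sqrt k)$ in the maximum norm.

The associated statistics are

$$S_{I,i}=\max_{v\in\mathcal V_{I,i}}\langle v,X_I\rangle-2\sqrt{\log(n|\mathcal V_{I,i}|)}\quad(i=1,2,4),\qquad S_{I,3}=\frac{\|X_I\|^2-|I|}{\sqrt{2|I|}}-\log^2n,$$

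with $S_{I,4}=-\infty$ if $\mathcal U_I$ is empty. Maxima over $I$ are taken over the admissible blocks. Our first result identifies the minimax rate and the optimal window.

**Theorem 1.** *Let Assumptions A and B hold.*

*(a) For $\rho=\rho_{n,1}$ and $a_n=\rho^w/4$, the statistic $\max_I\max_{i\le4}S_{I,i}$ separates at distance $\rho_{n,1}\log^3n$.*

*(b) For every sequence $a_n>0$ and all tests $\varphi_n$,*

$$\liminf_{n\to\infty}\Big(E_0\varphi_n+\sup_{f\in\mathcal H(\rho_{n,1}\log^{-3}n)}E_f(1-\varphi_n)\Big)\ge1.$$

*(c) If some statistic separates at a distance $n^{-1/\kappa_1+o(1)}$, then $a_n=n^{-w/\kappa_1+o(1)}$.*

Up to logarithms, the four statistics $S_{I,1},\dots,S_{I,4}$ succeed once the signal energy in the block exceeds $k$, $l$, $\sqrt N$ and $V$, respectively. The first three are classical. The fourth is far better when $k=l=\sqrt N$, because then $V=1$, but it searches a very large set. The next theorem, our main result, shows that it cannot be replaced by a moderately large family of polynomials of low degree.

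We call a real polynomial $P$ in the observations *standardized* if $\operatorname{Var}P(Y^0)\le1$. Its constant term is arbitrary and may contain a critical value.

**Theorem 2.** *Let Assumptions A and B hold.*

*(a) For $\rho=\rho_{n,2}$ and $a_n=\rho^w/4$, the statistic $\max_I\max_{i\le3}S_{I,i}$ separates at distance $\rho_{n,2}\log^3n$. It is a maximum of $n^{O(1)}$ standardized polynomials of degree at most two.*

*(b) For every $\epsilon>0$ there exists $c>0$ with the following property. Let $a_n>0$ be arbitrary, and let $\mathcal P_n$ be any family of at most $n^{c\log n}$ standardized polynomials of degree at most $c\log n/\log\log n$. Then there are $f_n\in\mathcal H(n^{-\epsilon}\rho_{n,2})$ such that*

$$\mathbb P\Big(\max_{P\in\mathcal P_n}|P(Y^{f_n})-P(Y^0)|>n^{-c}\Big)\longrightarrow0.$$

In particular, $\max_{P\in\mathcal P_n}P$ does not separate at distance $n^{-\epsilon}\rho_{n,2}$. If this maximum has a continuous limit distribution under $H_0$ after centering and multiplication by a factor $n^{o(1)}$, the asymptotic power of the resulting test against $f_n$ equals its level. For small $\epsilon$, however, $\|f_n\|$ exceeds the minimax rate by a power of $n$. The theorem relies on no complexity assumption, and it makes no claim about arbitrary polynomial-time algorithms.

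The same construction applies to thresholding statistics.

**Corollary 1.** *Let Assumptions A and B hold, and let $a_n>0$ and $\epsilon>0$ be arbitrary. Let $H_n=\sum_jG_j(\langle v_j,Y\rangle)$, where the orthonormal vectors $v_j\in\mathbb R^{2n+1}$ and the functions $G_j$ may depend on $n$. Suppose that, for $Z\sim\mathcal N(0,1)$ and every $c>0$,*

$$\sum_j\operatorname{Var}G_j(Z)\le1,\qquad\sum_j\sup_{|y|\le n^{-c}}E\big(G_j(Z+y)-G_j(Z)\big)^2\to0. \tag{5}$$

*Then $H_n(Y^{f_n})-H_n(Y^0)\to0$ in probability for some $f_n\in\mathcal H(n^{-\epsilon}\rho_{n,2})$.*

Condition (5) holds for the standardized sums formed from $G(z)=\mathbf 1\{|z|>\lambda\}$ or $G(z)=z^2\mathbf 1\{|z|>\lambda\}$ with $1\le\lambda=O(\sqrt{\log n})$. Indeed, both satisfy $E(G(Z+y)-G(Z))^2\le C\lambda|y|\operatorname{Var}G(Z)$ for $|y|\le1/\lambda$.

Finally we consider the bias-corrected statistic of Bissantz et al. (2009). After subtraction of $K_\psi f_0$ from the data it reads

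$$\tilde T_n=\frac1{2\pi}\int_{-1/h}^{1/h}\frac{\big|\Delta\sum_{|i|\le n}Y_ie^{-\mathrm i\omega x_i}\big|^2}{|\mathcal F\psi(\omega)|^2}\,d\omega.$$

Let $T_n^\circ$ be its version with mean zero and variance one under $H_0$.

**Theorem 3.** *Let Assumptions A and B hold.*

*(a) For $a_n=\rho_{n,3}^w/4$ and $h=\rho_{n,3}^{b^*}/9$, the statistic $T_n^\circ-\log n$ separates at distance $\rho_{n,3}\log^3n$.*

*(b) For all $a_n$ and $h$ with $1/(na_n)\le h\le1$ there are $f_n\in\mathcal H(\rho_{n,3}\log^{-3}n)$ such that $T_n^\circ(Y^{f_n})-T_n^\circ(Y^0)\to0$ in probability.*

## 4 Testing a composite hypothesis

Let $\mathcal M$ be the linear span of finitely many fixed elements of $\mathcal B(L)$. We test $H_0:f\in\mathcal M$ against

$$\mathcal H_{\mathcal M}(\rho)=\Big\{f\in\mathcal M+\mathcal B(L):\ \inf_{f_0\in\mathcal M}\|f-f_0\|\ge\rho\Big\}.$$

**Corollary 2.** *Under Assumptions A and B, Theorems 1 and 2 remain valid with $\mathcal H_{\mathcal M}$ in place of $\mathcal H$. In parts (a) the statistics are computed from the residuals of the least squares fit in the model $K_\psi\mathcal M$. In Theorem 2(b) standardization refers to $f=0$.*

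## 5 Comparison of the rates

Table 1 lists the exponents for the Laplace kernel. Detecting a deviation of size $\rho$ takes $\rho^{-\kappa_j+o(1)}$ observations with the respective type of statistic.

Table 1: *Exponents for $\beta=2$ and $\alpha=3$, rounded to two decimals.*

| $\gamma$ | all tests, $\kappa_1$ | polynomial scans, $\kappa_2$ | $L_2$-statistic, $\kappa_3$ |
|---|---|---|---|
| $1/4$ | 12.86 | 14.62 | 16.79 |
| $1$ | 6.11 | 6.43 | 7.14 |
| $4$ | 4.13 | 4.16 | 4.44 |
| $\to\infty$ | 3.38 | 3.38 | 3.50 |

As $\gamma\to\infty$, both $\kappa_1$ and $\kappa_2$ tend to $4(2s+1)/(4\alpha+1)$. This is the exponent found by Ingster et al. (2012) for $\ell_1$-bodies with $\alpha>\beta$ at noise level $n^{-1/2}$. Thus the gap between $\kappa_1$ and $\kappa_2$ comes from the unbounded domain. It does not come from the ill-posedness, since the proofs also apply to direct regression, where $K_\psi$ is the identity, $\beta=0$ and $\alpha\ge1$.

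## 6 Proofs

Throughout, $n$ is large and $n^{-C}\le\rho\le n^{-c}$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. We put $x_i=i\Delta$ for all $i\in\mathbb Z$ and use the sampling identity

$$\Delta\sum_{i\in\mathbb Z}g_1(x_i)g_2(x_i)=\langle g_1,g_2\rangle, \tag{6}$$

valid for continuous real $g_1,g_2\in L_2$ with spectra in $[-\pi/\Delta,\pi/\Delta]$.

### 6.1 Proof of Theorem 1

The proof has three steps. Lemma 6.1 solves the linear programs which determine the exponents. Lemmas 6.2–6.4 show that every alternative can be detected in one admissible block. Lemmas 6.5 and 6.6 give the lower bound.

Write $T=\rho^{-t}$ and $B=\rho^{-b}$. By (4), the conditions $k,l,V\ge1$ describe the set

$$\mathcal R=\{t,b\ge0:\ 2\gamma t\le2+(2\beta+1)b,\ \ 2\alpha b\le2+t,\ \ \gamma t+(\alpha-\beta)b\le2\}.$$

Put $(q_1,q_2,q_3,q_4)=(k,l,\sqrt N,V)$. Then $\rho^{-2}B^{2\beta}q_i=\rho^{-F_i(t,b)}$, where

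$$F_1=4-2\gamma t+(4\beta+1)b,\qquad F_2=4+t-2(\alpha-\beta)b,$$

$$F_3=2+\tfrac t2+(2\beta+\tfrac12)b,\qquad F_4=6-2\gamma t+(4\beta-2\alpha)b.$$

Let $b_0=2/(2\alpha+1)$. Substitution verifies the following table. All five points lie in $\mathcal R$.

| point | $(t,b)$ | $(k,l)$ | $\min_{i\le3}F_i$ |
|---|---|---|---|
| $z_0$ | $(w,\ b_0)$ | $(1,N)$ | $2+2\beta b_0$ |
| $z_1$ | $\big(\frac{8s+6}{(2\alpha+1)(4\gamma+1)},\ b_0\big)$ | $(\sqrt N,N)$ | $m_{11}$ |
| $z_2$ | $\frac{(8s+2,\ 8\gamma+6)}{(2\gamma+1)(4\alpha+1)-2\beta}$ | $(N,\sqrt N)$ | $m_{12}$ |
| $z_3$ | $\frac{(2s,\ 2\gamma+2)}{(2\gamma+1)\alpha-\beta}$ | $(N,1)$ | $m_{13}$ |
| $z_4$ | $\frac{(4s+2,\ 4\gamma+2)}{4\alpha\gamma+\alpha+\gamma-\beta}$ | $(\sqrt N,\sqrt N)$ | $m_2$ |

**Lemma 6.1.** *On $\mathcal R$ we have $t\le w$, $b\le b^*$, $\min_{i\le4}F_i\le m_1$ and $\min_{i\le3}F_i\le m_2$. Moreover, $b^*<m_{13}\le m_1<m_2<m_3$.*

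*Proof:* The bound $t\le w$ follows from the first constraint if $b\le b_0$, and from the third if $b\ge b_0$. The second and third constraints give $b\le b^*$, with equality only if $l=1$. The inequality $b^*<m_{13}$ follows from $s\ge1$.

At $z_1$ we have $F_1=F_3=m_{11}$. Hence, if $b\le b_0$, then $F_3\le m_{11}$ for $t\le t(z_1)$ and $F_1\le m_{11}$ for $t\ge t(z_1)$.

Now let $b_0\le b\le b^*$. As functions of $t$, $F_2$ and $F_3$ increase and $F_4$ decreases. Therefore $\max_{t\in\mathbb R}\min(F_3,F_4)$ is attained where $F_3=F_4$, and it is affine in $b$. It equals $m_{11}$ at $b_0$ and $m_{12}$ at $b(z_2)$. Likewise, $\max_{t\in\mathbb R}\min(F_2,F_4)$ is affine in $b$ and equals $m_{12}$ at $b(z_2)$ and $m_{13}$ at $b^*$. This proves $\min_{i\le4}F_i\le m_1$.

At $z_4$ we have $F_1=F_2=F_3=m_2$, and the third constraint is an equality. If $z_4+(t',b')\in\mathcal R$ with $(t',b')\ne0$, then $t'$ and $b'$ are therefore not both positive. We get $F_3<m_2$ if $t',b'\le0$, $F_2<m_2$ if $t'\le0\le b'$, and $F_1<m_2$ if $b'\le0\le t'$. Thus $\min_{i\le3}F_i<m_2$ on $\mathcal R\setminus\{z_4\}$. Applying this to $z_1,z_2,z_3$ gives $m_1<m_2$. Finally, $m_2=F_3(z_4)<F_3(w,b^*)=m_3$. $\square$

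In the next three lemmas $\rho=\rho_{n,j}$ for some $j\in\{1,2,3\}$, $W=4\rho^{-w}$, and hence $\Delta=4\rho^{m_j}$. By Lemma 6.1 there are $O(\log^2n)$ admissible blocks, and they satisfy $4T\le W$, $9B\le1/\Delta$ and $|\mathcal C_I'|\le n^C$.

**Lemma 6.2.** *For every $f\in\mathcal H(\rho\log^3n)$ there is an admissible block with $B^{2\beta}\|\theta_I\|^2\ge\rho^2\log^3n$ and $\theta_I/\|\theta_I\|\in\mathcal U_I$.*

*Proof:* We have $1+|j|/B\le(1+|x|)(1+|Bx-j|)$. The decay of $\phi$ therefore gives $\sum_j|\theta_{B,j}|(1+|j|/B)^\gamma\le CB^{1/2}$. Moreover,

$$\theta_{B,j}=\frac{1}{2\pi\sqrt B}\int\mathcal Fg(\omega)\overline{\mathcal F\phi(\omega/B)}\,e^{\mathrm ij\omega/B}d\omega,\qquad\int|\mathcal Fg(\omega)\mathcal F\phi(\omega/B)|\,d\omega\le CB^{-s}.$$

Taking real parts, we obtain for every block

$$\|\theta_I\|_1\le CB^{1/2}T^{-\gamma},\qquad\theta_I\in CB^{-s-1/2}\operatorname{conv}\mathcal C_I. \tag{7}$$

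In particular, $B^{2\beta}\|\theta_I\|^2\le B^{2\beta}\|\theta_I\|_1\|\theta_I\|_\infty\le CB^{\beta-\alpha}T^{-\gamma}$. For large $C'$, the blocks with $\max(B,T)>n^{C'}$ thus contribute at most $\rho^2$ to (3). One of the remaining $O(\log^2n)$ blocks satisfies $B^{2\beta}\|\theta_I\|^2\ge c\rho^2\log^4n\ge\rho^2\log^3n$.

For this block, (7) shows that $u=\theta_I/\|\theta_I\|$ satisfies the conditions defining $\mathcal U_I$, the constants being absorbed by the logarithm. The inequalities $1\le\|u\|_1^2$, $1\le|I|\,\|u\|_\infty^2$ and $1\le\|u\|_1^2\|u\|_\infty^2$ then give $k,l,V\ge1$. $\square$

**Lemma 6.3.** *Uniformly over $f\in\mathcal B(L)$ and admissible blocks, $X_I\sim\mathcal N(\zeta_I,\Sigma_I)$ with*

$$\|\zeta_I-\Delta^{-1/2}\theta_I\|\le C,\qquad\Sigma_I\preceq\mathrm{Id},\qquad\operatorname{tr}\Sigma_I\ge|I|-C.$$

*Proof:* Let $\Phi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Write $g=g_1+g_2$ with $\mathcal Fg_1(\omega)=\Phi(\Delta\omega)\mathcal Fg(\omega)$. Then $\|g_2\|_1\le C$ and $\|g_2\|_\infty\le C\Delta^s$. Since $s\ge1$, also $\|g_2'\|_\infty\le C\Delta^{s-1}$. Consequently

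$$\sum_{i\in\mathbb Z}g_2(x_i)^2\le\Delta^{-1}\int g_2^2+2\int|g_2g_2'|\le C\Delta^{s-1}\le C.$$

By (6), the sequences $(\sqrt\Delta\,\phi_{B,j}(x_i))_{i\in\mathbb Z}$, $j\in I$, are orthonormal, and their inner products with $(g_1(x_i))_i$ equal $\Delta^{-1/2}\theta_{B,j}$. By Bessel's inequality, the contribution of $g_2$ has bounded norm. Finally, $|j|/B\le W/2$ for $j\in I$, so the coordinates $|i|>n$ of these sequences have negligible $\ell_1$-norm. As $g$ is bounded, the assertions follow. $\square$

**Lemma 6.4.** *Every $u\in\mathcal U_I$ satisfies*

$$\max_{v\in\mathcal V_{I,1}}\langle u,v\rangle\ge k^{-1/2},\qquad\max_{v\in\mathcal V_{I,2}}\langle u,v\rangle\ge\tfrac12l^{-1/2},\qquad\max_{v\in\mathcal V_{I,4}}\langle u,v\rangle\ge\tfrac12.$$

*Moreover, $\log|\mathcal V_{I,4}|\le CV\log^2n$.*

*Proof:* The first bound follows from $1\le\|u\|_1\|u\|_\infty$. The second follows from $1=\langle u,u\rangle\le\sqrt{l/(4N)}\max_{\chi\in\mathcal C_I}\langle u,\chi\rangle$ by rounding to $\mathcal C'_I$. For the third, maximality provides $v\in\mathcal V_{I,4}$ with $\|u-v\|_\infty\le1/(2\sqrt k)$, and then $\langle u,v\rangle\ge1-\|u\|_1\|u-v\|_\infty\ge1/2$.

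To bound the cardinality, write $u=\frac12\sqrt{V/k}\,E\chi$ with a random $\chi\in\mathcal C_I$. Let $\bar\chi$ be the mean of $J=\lceil32V\log(9N)\rceil$ independent copies. Hoeffding's inequality gives

$$\mathbb P\Big(\|\bar\chi-E\chi\|_\infty>\frac1{4\sqrt V}\Big)\le8Ne^{-J/(32V)}<1.$$

Rounding the copies to $\mathcal C_I'$ adds an error of at most $1/(4\sqrt V)$. Hence $\mathcal U_I$ is covered by $|\mathcal C_I'|^J$ maximum norm balls of radius $1/(4\sqrt k)$. Each contains at most one element of $\mathcal V_{I,4}$. $\square$

*Proof of part (a):* Under $H_0$ we have $\zeta_I=0$. The Gaussian tail bound gives $\mathbb P(S_{I,i}>-\frac12\sqrt{\log n})\le1/n$ for $i=1,2,4$. Chebyshev's inequality gives $\mathbb P(S_{I,3}>-\frac12\log^2n)\le4\log^{-4}n$. A union bound over the $O(\log^2n)$ blocks shows that the maximum tends to $-\infty$.

Under the alternative, take the block of Lemma 6.2 and an index $i$ with $F_i\le m_1$. Then

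$$\|\theta_I\|^2/\Delta\ge\tfrac14\rho^{2-m_1}B^{-2\beta}\log^3n\ge\tfrac14q_i\log^3n. \tag{8}$$

We distinguish three cases, using Lemmas 6.3 and 6.4.

- If $i\in\{1,2\}$, some $\langle v,X_I\rangle$ has mean at least $c\log^{3/2}n$ and variance at most one, while the critical value is $O(\log^{1/2}n)$.
- If $i=4$, the mean is at least $c\sqrt V\log^{3/2}n$, while the critical value is $O(\sqrt V\log n)$.
- If $i=3$, then $\|\zeta_I\|^2\ge c\sqrt N\log^3n$. The variable $\|X_I\|^2-|I|$ has mean at least $\|\zeta_I\|^2-C$ and variance at most $2|I|+4\|\zeta_I\|^2=o(\|\zeta_I\|^4)$.

In each case $S_{I,i}\to\infty$ in probability, uniformly in $f$. $\square$

We turn to the lower bounds, where $a_n$ is arbitrary and $B,T$ need not be dyadic. For a finitely supported sequence $u$ put

$$\|u\|_{\mathcal A}=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_ju_je^{-\mathrm ij\xi}\Big|\,d\xi.$$

**Lemma 6.5.** *Let $(t,b)$ be one of $z_0,\dots,z_4$. For a real sequence $u$ supported in $|j|\le3N$ with*

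$$\|u\|_1^2\le k,\qquad\|u\|_{\mathcal A}^2\le l/N, \tag{9}$$

*put $g_u=c_0\rho B^{-\beta}\sum_ju_j\phi_{B,j}$, where $c_0\le1/2$ is a sufficiently small constant. Then $g_u=K_\psi f_u$ with $f_u\in\mathcal B(L)$ and $\|f_u\|\asymp\rho\|u\|$.*

*If $\Lambda\ge\max(1/\Delta,9B)$, the vectors $(g_u(x_i))_{|i|\le n}$ can be extended by further coordinates to vectors $\mu_u\in\ell_2$ such that*

$$\langle\mu_u,\mu_{u'}\rangle=\lambda\langle u,u'\rangle,\qquad0<\lambda\le\Lambda\rho^2B^{-2\beta}, \tag{10}$$

*where $\lambda$ does not depend on $u,u'$.*

*Proof:* Define $\mathcal Ff_u=\mathcal Fg_u/\mathcal F\psi$. We have

$$\mathcal Fg_u(\omega)=c_0\rho B^{-\beta-1/2}\,\mathcal F\phi(\omega/B)\sum_ju_je^{-\mathrm ij\omega/B},$$

which vanishes outside $2B\le|\omega|\le9B$. This gives $\|f_u\|\asymp\rho\|u\|$. By (4) and (9),

$$\int|\mathcal Ff_u|(1+|\omega|)^\alpha\le Cc_0\rho B^{\alpha+1/2}\|u\|_{\mathcal A}\le Cc_0,$$

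$$\int|g_u|(1+|x|)^\gamma\le Cc_0\rho B^{-\beta-1/2}T^\gamma\|u\|_1\le Cc_0.$$

For the last assertion let $\Delta'=\Delta/\lceil\Lambda\Delta\rceil$, so that $\Lambda\le1/\Delta'\le2\Lambda$. The lattice $\Delta'\mathbb Z$ contains the design. Take $\mu_u=(g_u(i\Delta'))_{i\in\mathbb Z}$ and apply (6) with spacing $\Delta'$. $\square$

**Lemma 6.6.** *If $W\le2\rho^{-w}$ or $1/\Delta\le\rho^{-m_1}/\log n$, then the sum of the two maximal error probabilities of any test of $H_0$ against $\mathcal H(c\rho/\log n)$ is at least $1-o(1)$.*

*Proof:* In the first case take $z_0$, and let $u$ be the coordinate vector at $j=\lfloor3N\rfloor$. Then (9) holds, and $|Bx_i-j|\ge N-1$ for $|i|\le n$. Hence

$$\|f_u\|\asymp\rho,\qquad\sum_{|i|\le n}g_u(x_i)^2\ \text{ is negligible}, \tag{11}$$

which proves the claim.

In the second case put $\Lambda=\rho^{-m_1}/\log n$, which exceeds $9B$ by Lemma 6.1. It suffices to treat the more informative Gaussian shift experiment with mean $\mu_u$. For a random $u$, the second moment of the likelihood ratio of the mixture is $E\exp\langle\mu_u,\mu_{u'}\rangle$, where $u'$ is an independent copy. Following Ingster's method, we show that it tends to one.

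Let $p=\lfloor\sqrt N\rfloor$ and divide an orthonormal basis of $\mathbb R^{\{1,\dots,p^2\}}$ into $p$ groups of size $p$. Choose independently from each group a uniformly distributed vector with a random sign, and let $\tilde u$ be $p^{-1/2}$ times their sum.

- If $m_1=m_{11}$, use $z_1$ and the coordinate basis. Then $\|\tilde u\|_1^2=p$ and $\|\tilde u\|_{\mathcal A}\le1$.
- If $m_1=m_{12}$, use $z_2$ and the real trigonometric basis. Its elements have $\mathcal A$-norm at most $Cp^{-1}\log p$, by the $L_1$-bound for the Dirichlet kernel. Thus $\|\tilde u\|_1^2\le N$ and $\|\tilde u\|_{\mathcal A}^2\le Cp^{-1}\log^2p$.

In both cases $u=\tilde u/(C\log n)$ satisfies (9), and $\lambda\le\sqrt N/\log n$ in (10). Therefore

$$E\exp\langle\mu_u,\mu_{u'}\rangle\le\Big(1+\frac{\cosh(\lambda/p)-1}{p}\Big)^p\to1.$$

If $m_1=m_{13}$, use $z_3$ and the single sequence

$$u_j=(Cp\log n)^{-1}\,\mathbf 1\{1\le j\le p^2\}. \tag{12}$$

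It satisfies (9), and $\|\mu_u\|^2\le\lambda\le1/\log n$. $\square$

*Proof of parts (b) and (c):* For (b) take $\rho=\rho_{n,1}/\log n$. If $W>2\rho^{-w}$, then $1/\Delta\le n\rho^w\le\rho^{-m_1}/\log n$, so Lemma 6.6 always applies.

For (c), let $\rho$ be the given distance multiplied by $\log^2n$. Both conditions of Lemma 6.6 must fail for large $n$. Hence $W\ge n^{w/\kappa_1-o(1)}$ and $n/W\ge n^{m_1/\kappa_1-o(1)}$, and the claim follows from $w+m_1=\kappa_1$. $\square$

### 6.2 Proof of Theorem 2 and Corollary 1

Part (a) is proved exactly as Theorem 1(a), using $\min_{i\le3}F_i\le m_2$ in (8). The polynomials are standardized because $\Sigma_I\preceq\mathrm{Id}$.

For part (b) we first construct random sequences which satisfy (9) at $z_4$ and are almost orthogonal in a strong sense. We then show that a random shift with this property hardly changes any polynomial of low degree.

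**Lemma 6.7.** *For every $\eta\in(0,1/4)$ there is $c>0$ such that, for all large $N$, there exists a random sequence $\nu\ge0$, supported in $[-N,N]$ and taking finitely many values, with*

$$\|\nu\|_1\le N^{1/2},\qquad\|\nu\|_{\mathcal A}=1,\qquad\|\nu\|^2\ge N^{1/2-2\eta},$$

*and $E\langle\nu,\nu'\rangle^d\le8$ for an independent copy $\nu'$ and all $1\le d\le c\log N$.*

*Proof:* Fix an integer $M$ with $(2M)^\eta\ge3$. Let $r$ be the largest integer with $(2M)^r\le N^{1/2-\eta}$, and let $H=\lfloor N/(rM)\rfloor$. For $\tau$ uniformly distributed on $\{1,\dots,H\}^r$ define

$$\nu_j=\sum_{y\in\mathbb Z^r:\ y\cdot\tau=j}\ \prod_{i=1}^r\Big(1-\frac{|y_i|}M\Big)_+.$$

This is a weighted generalized arithmetic progression of rank $r$ in $[-N,N]$. We have $\|\nu\|_1=M^r\le N^{1/2}$. Since all weights are nonnegative,

$$\|\nu\|^2\ge\Big(\frac{2M^2+1}{3M}\Big)^r\ge(2M)^{(1-\eta)r}\ge N^{1/2-2\eta}.$$

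The Fourier series of $\nu$ is a product of dilated Fejér kernels. It is therefore nonnegative, and $\|\nu\|_{\mathcal A}=\nu_0$. A fixed $y\ne0$ satisfies $y\cdot\tau=0$ with probability at most $1/H$. Hence $\mathbb P(\nu_0=1)\ge1-(2M)^r/H\ge1/2$.

For an independent copy we have $\langle\nu,\nu'\rangle\le|\mathcal Z|$, where

$$\mathcal Z=\{(y,y')\in\mathbb Z^{2r}\cap(-M,M)^{2r}:\ y\cdot\tau=y'\cdot\tau'\}.$$

Let $J$ be the dimension of the span of $\mathcal Z$. A subspace of dimension $J$ projects injectively onto some $J$ coordinates, so $|\mathcal Z|\le(2M)^J$ (an observation going back to Odlyzko (1988)).

Any $j$ linearly independent relations determine $j$ coordinates of $(\tau,\tau')$ from the others. They therefore hold simultaneously with probability at most $H^{-j}$, and a union bound gives

$$\mathbb P(J\ge j)\le\big((2M)^{2r}/H\big)^j\le N^{-\eta j}.$$

Consequently

$$E\langle\nu,\nu'\rangle^d\le\sum_{j\ge0}\big((2M)^dN^{-\eta}\big)^j\le2\qquad\text{whenever }(2M)^d\le N^\eta/2.$$

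Conditioning both copies on $\nu_0=1$ increases this expectation by a factor of at most four. $\square$

**Lemma 6.8.** *Let $\delta,c_1\in(0,1]$ and $c=\delta c_1/8$. Let $\mu$ be a random element of $\ell_2$ with finitely many values such that, for an independent copy $\mu'$,*

$$E\langle\mu,\mu'\rangle^d\le8n^{-2\delta d}\quad\text{for all even }d\le d_0:=c_1\log n. \tag{13}$$

*Let $\bar\mu$ consist of $2n+1$ fixed coordinates of $\mu$, and let $Y^0$ be an independent standard normal vector. Then, for every family $\mathcal P_n$ as in Theorem 2(b),*

$$\mathbb P\Big(\max_{P\in\mathcal P_n}|P(Y^0+\bar\mu)-P(Y^0)|>n^{-c}\Big)\to0.$$

*Proof:* Let $\Gamma$ be a fixed tensor of order $j$ over $\mathbb R^{2n+1}$ with Euclidean norm $\|\Gamma\|$, extended by zeros to $\ell_2$. For even $q$ with $jq\le d_0$, the Cauchy–Schwarz inequality gives

$$E\langle\Gamma,\bar\mu^{\otimes j}\rangle^q=\langle\Gamma^{\otimes q},E\mu^{\otimes jq}\rangle\le\|\Gamma\|^q\big(E\langle\mu,\mu'\rangle^{jq}\big)^{1/2}\le\sqrt8\,\|\Gamma\|^qn^{-\delta jq}. \tag{14}$$

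Let $P$ be standardized and of degree at most $D=\lfloor c\log n/\log\log n\rfloor$. Taylor's formula reads

$$P(Y^0+\bar\mu)-P(Y^0)=\sum_{j=1}^DR_j,\qquad R_j=\frac1{j!}\langle\nabla^jP(Y^0),\bar\mu^{\otimes j}\rangle.$$

We use two facts about polynomials $Q$ of degree at most $D$ in independent standard normal variables. The Hermite expansion gives $E\|\nabla Q\|^2\le D\operatorname{Var}Q$. Hypercontractivity gives $\|Q\|_{L_q}\le(q-1)^{D/2}\|Q\|_{L_2}$ for $q\ge2$ (Janson (1997), Theorem 5.10).

Iterating the first fact yields $E\|\nabla^jP\|^2\le D^j$. Applying the second to each entry of $\nabla^jP$, together with Minkowski's inequality in $L_{q/2}$, yields

$$\big(E\|\nabla^jP(Y^0)\|^q\big)^{1/q}\le q^{D/2}D^{j/2}.$$

For given $j\le D$ let $q$ be the largest even integer with $jq\le d_0$. Since $D=o(d_0)$, we have $jq\ge d_0/2$. Also $q\le\log n$, so $q^{D/2}\le n^{c/2}$. Using (14) conditionally on $Y^0$, we obtain

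$$\|R_j\|_{L_q}\le2n^{c/2}D^{j/2}n^{-\delta j}\le n^{-3\delta j/4}.$$

Markov's inequality gives

$$\mathbb P(|R_j|>n^{-\delta j/4})\le n^{-\delta jq/2}\le n^{-\delta d_0/4}=n^{-2c\log n}.$$

There are at most $Dn^{c\log n}$ pairs $(P,j)$, and $\sum_{j\ge1}n^{-\delta j/4}\le n^{-c}$. A union bound completes the proof. $\square$

*Proof of part (b):* Put $\rho=n^{-\epsilon/2}\rho_{n,2}$, $\delta=\kappa_2\epsilon/4$ and

$$\Lambda=n\rho^w=n^{-2\delta}\rho^{-m_2}.$$

It suffices to treat small $\epsilon$. Since $m_2>b^*$, we may thus assume $\delta\le1$ and $\Lambda\ge9\rho^{-b^*}$.

If $W\le2\rho^{-w}$, take the alternative in (11). The deterministic vector of its values at the design points satisfies (13).

Otherwise $1/\Delta\le\Lambda$. Take the point $z_4$, where $N$ is a positive power of $n$. Choose $\eta$ with $N^\eta\le n^{\epsilon/4}$, and let $u=N^{-1/4}\nu$ with $\nu$ from Lemma 6.7. Since $k=l=\sqrt N$, condition (9) holds. By Lemma 6.5, $f_u\in\mathcal B(L)$ and

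$$\|f_u\|\ge c\rho N^{-\eta}\ge2n^{-\epsilon}\rho_{n,2}.$$

At $z_4$ we have $\rho^{-m_2}=\rho^{-2}B^{2\beta}\sqrt N$. Hence $\lambda\le n^{-2\delta}\sqrt N$ in (10), and

$$0\le\langle\mu_u,\mu_{u'}\rangle\le n^{-2\delta}\langle\nu,\nu'\rangle.$$

Thus (13) holds with some $c_1>0$ which does not depend on $a_n$.

In both cases Lemma 6.8 applies. By Fubini's theorem, some realization $f_n$ of $f_u$ has the required property. $\square$

*Proof of Corollary 1:* Use the same random alternative and put $y_j=\langle v_j,\bar\mu\rangle$. Lemma 6.8 for linear polynomials shows that $\max_j|y_j|\le n^{-c}$ with probability tending to one. Given such a $\mu$, the difference $H_n(Y^0+\bar\mu)-H_n(Y^0)$ is a sum of independent terms, and its variance tends to zero by (5). Its mean is

$$\sum_{i\ge1}\frac1{\sqrt{i!}}\sum_jc_{ij}\,y_j^i,$$

where the normalized Hermite coefficients $c_{ij}$ of the $G_j$ satisfy $\sum_{i\ge1,j}c_{ij}^2\le1$.

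Fix an integer $i_0>1/c$. By the Cauchy–Schwarz inequality, the terms with $i>i_0$ contribute $O(n^{1/2-ci_0})=o(1)$. For $i\le i_0$ the inner sum equals $\langle\Gamma,\bar\mu^{\otimes i}\rangle$ with $\Gamma=\sum_jc_{ij}v_j^{\otimes i}$ and $\|\Gamma\|\le1$. It tends to zero in probability by (14). Fubini's theorem again provides $f_n$. $\square$

### 6.3 Proof of Theorem 3

Write $\tilde T_n=Y^\top AY$ with $A$ symmetric and positive semidefinite, and let $\|A\|$ be its Frobenius norm. Let $Q(f)$ be the value of $\tilde T_n$ for noiseless data. The difference $T_n^\circ(Y^f)-T_n^\circ(Y^0)$ has mean $Q(f)/(\sqrt2\|A\|)$ and variance at most $2Q(f)/\|A\|$. It therefore suffices to study the ratio $Q(f)/\|A\|$.

With $D_n(\xi)=\sum_{|j|\le n}e^{\mathrm ij\xi}$ we have, for $W\ge1$ and $\Delta\le h\le1$,

$$\|A\|^2=\frac{\Delta^4}{4\pi^2}\iint_{[-1/h,1/h]^2}\frac{D_n(\Delta(\omega-\omega'))^2}{|\mathcal F\psi(\omega)\mathcal F\psi(\omega')|^2}\,d\omega\,d\omega'\asymp\Delta^2Wh^{-4\beta-1}. \tag{15}$$

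The upper bound follows from $\int_{-\pi}^\pi D_n^2=2\pi(2n+1)$. For the lower bound, restrict the integral to $\omega,\omega'\ge1/(2h)$ and $|\omega-\omega'|\le1/W$, where $D_n\ge n$.

(a) Here $\rho=\rho_{n,3}$, and (15) gives $\|A\|\le C\rho^2$. Take the block of Lemma 6.2 and let $\hat g_n(\omega)=\Delta\sum_{|i|\le n}g(x_i)e^{-\mathrm i\omega x_i}$. The coordinates of $\sqrt\Delta\,\zeta_I$ are $\frac1{2\pi}\int\hat g_n\overline{\mathcal F\phi_{B,j}}$. Since $9B\le1/h$, Bessel's inequality on the common support of the $\mathcal F\phi_{B,j}$ gives $Q(f)\ge cB^{2\beta}\Delta\|\zeta_I\|^2$. As $m_3>m_1$, inequality (8) still holds, so $\|\theta_I\|^2/\Delta\to\infty$. Lemma 6.3 now yields

$$Q(f)\ge cB^{2\beta}\|\theta_I\|^2\ge c\rho^2\log^3n,$$

which proves (a).

(b) Put $\rho=\rho_{n,3}/\log n$ and note that $Q(f)/\|A\|\le\sum_{|i|\le n}g(x_i)^2$. If $W\le2\rho^{-w}$, use (11).

Otherwise use $z_3$ and the sequence (12), for which $B=\rho^{-b^*}$ and $\|f_u\|\asymp\rho/\log n$. If $1/\Delta\le\rho^{-m_{13}}/\log n$, then (10) gives $\sum_{|i|\le n}g_u(x_i)^2\le1/\log n$, and we are done.

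In the remaining case $W>2T$ and $9B\le1/\Delta\le n$. By Poisson summation and the decay of $\phi$, the difference $\hat g_n-\mathcal Fg_u$ is then negligible on $[-1/h,1/h]$. If $1/h\le B$, then $\mathcal Fg_u$ vanishes on this interval, so $Q(f_u)$ is negligible, whereas $\|A\|\ge c/n$. If $1/h>B$, then $Q(f_u)\le C\rho^2$, and (15) gives

$$\|A\|\ge cW^{3/2}B^{2\beta+1/2}/n\ge c\rho^{2-\kappa_3}/n=c\rho^2(\log n)^{\kappa_3}.$$

In all cases $Q(f_u)/\|A\|\to0$. $\square$

### 6.4 Proof of Corollary 2

All alternatives $f_u$ have spectrum in $|\omega|\ge2B$, where $B\to\infty$. As $\mathcal M$ is fixed and finite dimensional, their distance from $\mathcal M$ is $(1-o(1))\|f_u\|$, uniformly in $u$. The lower bounds therefore carry over.

The residuals do not change when an element of $\mathcal M$ is added to $f$, so for the upper bounds we may assume $f\in\mathcal B(L)$. On this class $\|g\|_1$, $\|g\|_\infty$ and $\|g'\|_\infty$ are bounded. For two such functions, $\Delta\sum_{|i|\le n}g(x_i)\tilde g(x_i)$ therefore differs from $\int_{-W}^{W+\Delta}g\tilde g$ by at most $\Delta\|(g\tilde g)'\|_1\le C\Delta$. Hence the empirical Gram matrix of a basis of $K_\psi\mathcal M$ converges to a positive definite limit, and the expected least squares coefficients are uniformly bounded.

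The residual vector thus has mean $(K_\psi(f-f^*)(x_i))_i$, where $f^*\in\mathcal M$ and $f-f^*\in\mathcal B(L')$ for a fixed $L'$. Moreover, $\|f-f^*\|$ is at least the distance of $f$ from $\mathcal M$. Passing to residuals preserves $\Sigma_I\preceq\mathrm{Id}$ and lowers $\operatorname{tr}\Sigma_I$ by at most $\dim\mathcal M$. Since the statistics do not depend on $L$, the proofs of parts (a) apply to $f-f^*$. $\square$
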